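# Resilience is Codimension: Quantifying the Effective Capacity of MoE on Data Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Top-$k$ router with $N$ experts has $\binom Nk$ possible coalitions. Su, Tang, Gong and Liu proposed that this factor survives when the data lie on a manifold, and called this *Combinatorial Resilience*. We determine when it can survive. We study the growth exponent, as $N\to\infty$, of the number of coalitions needed to cover most of the data under the best affine router. Let the data have dimension $m$ and codimension $c\ge1$ in $\mathbb R^d$. We prove that the exponent can equal $k$ **if and only if $k\le\min(c+1,\lceil d/2\rceil)$**. For analytic manifolds the exact condition is $k\le\min(c+1,m)$. For arbitrary $k$, the largest exponent over smooth manifolds is **$\Theta(\min(k,\sqrt{cd}))$**, with absolute constants. Full resilience is also exceptional: on almost every polynomial manifold of high degree, it fails for every $k\ge2$. The same exponent governs how many experts a Top-1 layer needs to reproduce a Top-$k$ layer at equal active width.

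## 1 Introduction

Mixture-of-Experts (MoE) layers store $N$ experts and evaluate only $k$ of them on each input [2]. Recent models split their experts more finely and activate more of them [3]. The usual justification is that $k$ experts can be chosen in $\binom Nk$ ways.

Su et al. [1] gave this argument a geometric form. They described the routing cells through the normal fan of a hypersimplex. They also argued that the factor $\binom Nk$ persists on low-dimensional data, where dense layers lose much of their capacity.

A coalition is useful only if the data reach it. The routing cells are polyhedra in the ambient space, while the data occupy a set of measure zero. Cell counts therefore do not show how the data are distributed, and neither do cell volumes. This leaves the following question: ***over how many coalitions can an affine router spread a data manifold?***

The answer depends on the **codimension** of the data. For $k$ experts to be chosen independently, their scores must stay level with one another along the manifold, and this uses up $k-1$ normal directions. Our contributions are the following.

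- **The Codimension Threshold.** We find exactly the dimensions in which full resilience is possible, for smooth and for analytic manifolds. The upper bounds hold for all router weights, with no assumption of randomness, margin or transversality (Section 4.1).
- **The Geometric-Mean Law.** We determine the largest exponent for every $k$, $m$ and $d$, up to absolute constants. It saturates at order $\sqrt{cd}$ (Section 4.2).
- **Generic Manifolds.** We prove that almost every polynomial manifold of high degree loses a power of $N$ already at $k=2$. A partial gain remains, and its exponent tends to $\min(k,m)$ as $d$ grows (Section 4.3).
- **Architectural Laws.** We show that our count equals, up to a factor independent of $N$, the worst-case cost of replacing Top-$k$ routing by Top-1 routing (Section 5).

## 2 Related Work

### 2.1 Theoretical Understanding of Mixture-of-Experts

Besides [1], the closest work is that of Boix-Adserà and Rigollet [4]. For rotationally invariant inputs and $d\ge Ck\log^2N$, they construct routers in which a constant fraction of the coalitions have mass at least $1/(2\binom Nk)$. They deduce separations between granularities. Wong, Goel and Boix-Adserà [5] bound the router rank needed to realize prescribed coalitions with a margin, when the inputs may be chosen freely. In both constructions the dimension grows with $N$. Wang and E [6] prove approximation rates on manifolds with one active expert. We fix the manifold and let $N$ grow.

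### 2.2 Complexity of Linear Regions

Counting linear regions is a standard way to compare ReLU networks [7]. Hanin and Rolnick [8] showed that typical counts along curves are far below the worst case. For a router, the worst-case count is a $k$-set problem. Clarkson and Shor [9] bound it by $O(N^{\lceil d/2\rceil})$ for fixed $k$ and $d$, and Voronoi diagrams with that many faces go back to Klee [12]. This bound does not depend on the data.

### 2.3 Discrete Geometry for Routing

The use of selection lemmas to bound $k$-sets is due to Bárány, Füredi and Lovász [10] and to Alon, Bárány, Füredi and Kleitman [11]. We apply it in slices of dimension $c+1$ and combine the slices with the Loomis–Whitney inequality [13]. Our constructions use the standard paraboloid lifting of Voronoi diagrams. The result on generic manifolds uses narrow cones as in Yao [14], and the Kővári–Sós–Turán count of complete bipartite graphs. It is in the spirit of Elekes and Szabó [15], where extremal counts force special algebraic structure.

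## 3 Preliminaries: Routing on a Data Manifold

### 3.1 Routers and Manifolds

We write $d$ and $m$ for the quantities $d_{in}$ and $d_{eff}$ of [1]. Throughout, $m\ge1$ and $c=d-m\ge1$.

A **router** consists of affine scores $z_i(y)=\langle w_i,y\rangle+b_i$ on $\mathbb R^d$, for $i=1,\dots,N$. Expert $i$ **beats** $j$ at $y$ if $z_i(y)>z_j(y)$, or if the scores are equal and $i<j$. The set where $i$ beats $j$ is convex. The **coalition** $S(y)$ is the set of the $k$ best experts.

**Definition 3.1 (Data Manifold).** A *data manifold* is a compact $m$-dimensional $C^\infty$ submanifold $\mathcal M\subset\mathbb R^d$, possibly with boundary and corners. It carries its normalized volume $\mu$. It is *analytic* if it lies in an $m$-dimensional real-analytic submanifold. For $I=[0,1]^m$ and $q:I\to\mathbb R^c$, we write $\mathcal M_q=\{(x,q(x)):x\in I\}$.

### 3.2 Effective Capacity

**Definition 3.2 (Resilience Exponent).** For a given router, consider the smallest size of a family $\mathcal F$ of coalitions with $\mu\{y:S(y)\notin\mathcal F\}\le\varepsilon$. The *effective capacity* $\mathcal C_\varepsilon(\mathcal M,N,k)$ is the maximum of this size over all routers with $N$ experts. The *resilience exponent* is
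$$\rho_k(\mathcal M)=\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\frac{\log\mathcal C_\varepsilon(\mathcal M,N,k)}{\log N}.$$
We always have $\rho_k(\mathcal M)\le k$. We call $\mathcal M$ *fully resilient* at level $k$ if equality holds. The supremum of $\rho_k(\mathcal M)$ over all data manifolds is denoted by $\rho_k^*(m,d)$.

In [1], every region that meets $\mathcal M$ is counted. Definition 3.2 discards regions that together carry negligible mass.

**Example 3.3 (The Saddle).** On the surface $u=x_1^2-x_2^2$, the affine scores $2\xi x_1-\xi^2-u$ and $2\eta x_2-\eta^2$ equal
$$x_2^2-(x_1-\xi)^2\qquad\text{and}\qquad x_2^2-(x_2-\eta)^2 .$$
Let $\xi$ and $\eta$ each range over $N/2$ equally spaced values. On a constant fraction of the surface, Top-2 routing selects the nearest $\xi$ and the nearest $\eta$. Hence $\rho_2=2$. The single normal coordinate keeps the two families level.

## 4 Geometric Structure and Capacity Analysis

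We first decide when the exponent can equal $k$. We then find its order for all $k$, and finally turn to typical manifolds.

### 4.1 Full Resilience: The Codimension Threshold

**Theorem 4.1 (Resilience Upper Bound).** There is a constant $\tau=\tau(c)>0$ such that every data manifold satisfies
$$\rho_k(\mathcal M)\le k-\frac1{1+\tau m}\qquad\text{for all }k\ge c+2 .$$
For all $k$ we also have $\rho_k(\mathcal M)\le\lceil d/2\rceil$, and $\rho_k(\mathcal M)\le m$ if $\mathcal M$ is analytic.

The proof is in Appendix B. The bound $\lceil d/2\rceil$ is the classical one of [9].

**Proposition 4.2 (Resilience Lower Bound).** If $k\le\min(c+1,m)$, then the graph of
$$q(x)=(x_1^2-x_k^2,\ \dots,\ x_{k-1}^2-x_k^2,\ 0,\dots,0)$$
has $\rho_k=k$. If $m<k\le\lceil d/2\rceil$, then some smooth graph has $\rho_k=k$.

The proof is in Appendix C. The two results match.

**Corollary 4.3 (The Codimension Threshold).** A data manifold that is fully resilient at level $k$ exists if and only if
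$$k\le\min(c+1,\lceil d/2\rceil).$$
An analytic one exists if and only if $k\le\min(c+1,m)$.

**Remark 4.4 (Comparison with Combinatorial Resilience).** The effective lower bound in [1] assumes that the radial projection of $\mathcal M$ has positive measure on the sphere. This forces $c\le1$. That bound asserts a factor $\binom Nk$ for every $k$, which already conflicts with [9] when $k>\lceil d/2\rceil$. For coalitions that carry the data, Corollary 4.3 gives a much earlier failure: no hypersurface is fully resilient at $k=3$, however large $d$ is. Our proofs use no theorem of [1].

### 4.2 Beyond the Threshold: The Geometric-Mean Law

Past the threshold the experts cannot be chosen independently. The exponent can nevertheless keep growing for a while.

**Theorem 4.5 (Effective Capacity Upper Bound).** For every data manifold and every $k$,
$$\rho_k(\mathcal M)\le c+1+2\sqrt{(c+1)m}.$$

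**Theorem 4.6 (Effective Capacity Lower Bound).** Let $k\le m$, and put $g=\lceil c/2\rceil$, $s=\lfloor m/k\rfloor$ and $h=\lceil k/g\rceil$. Some smooth graph satisfies
$$\rho_k(\mathcal M)\ge k\cdot\frac{s}{s+2h}.$$

**Corollary 4.7 (Tightness).** For all $k$, $m$ and $d$,
$$\tfrac18\min\big(k,\sqrt{cd}\big)\ \le\ \rho_k^*(m,d)\ \le\ \min\big(k,4\sqrt{cd}\big).$$
For fixed $c$ and $k=c+2$, the loss $k-\rho^*_k(m,d)$ is $\Theta(1/m)$ as $m\to\infty$.

The proofs are in Appendices D and E.

**Example 4.8 (A Hypersurface).** Take $d=10^4$, $c=1$ and $k=1000$. The $k$-set bound allows the exponent $1000$. Theorem 4.5 shows that it is below $285$ on every hypersurface. Theorem 4.6, applied with $70$ of the active experts, gives a hypersurface on which it exceeds $35$.

### 4.3 Effective Capacity on Generic Manifolds

The manifolds above were built to suit the router. We now consider typical ones, including the regime $m\ll d$. Fix a degree $\Delta\ge2(2d+3)^2$. The phrase "almost every $q$" refers to Lebesgue measure on polynomial maps $\mathbb R^m\to\mathbb R^c$ of degree at most $\Delta$.

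**Theorem 4.9 (Generic Upper Bound).** For almost every $q$, we have $\rho_k(\mathcal M_q)<k$ for all $k\ge2$.

**Proposition 4.10 (Generic Lower Bound).** Let $r\ge2$ satisfy $\binom{m+r}{r}\le d+1$. For almost every $q$,
$$\rho_k(\mathcal M_q)\ge\frac{2m+(r-1)\min(k,m)}{2m+r-1}.$$

The proofs are in Appendices F and G. For $k,m\ge2$ and $d+1\ge\binom{m+2}2$, the generic exponent therefore lies strictly between $1$ and $k$. Table 1 collects the results.

| Data manifold | Fully resilient exactly when | Exponent |
|---|---|---|
| Best smooth | $k\le\min(c+1,\lceil d/2\rceil)$ | $\Theta(\min(k,\sqrt{cd}))$ |
| Best analytic | $k\le\min(c+1,m)$ | $\min(k,m)$ if $d\ge2m-1$ |
| Generic polynomial | $k=1$ | tends to $\min(k,m)$ as $d\to\infty$ |

**Table 1: Comparison of resilience exponents.**

## 5 Architectural Laws: What Granularity Buys

### 5.1 The Cost of Returning to Top-1

Consider layers $F(y)=\sum_{i\in S(y)}E_i(y)$ with unit gates, as in [4]. Each $E_i$ is a ReLU network with biases and one hidden layer of width $H$.

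**Proposition 5.1 (Iso-Compute Simulation).** Write $\mathcal C=\mathcal C_\varepsilon(\mathcal M,N,k)$. Every Top-$k$ layer agrees, outside mass $\varepsilon$, with a Top-1 layer having at most $\mathcal C$ experts of width $kH$. For some Top-$k$ layer with values in $\mathbb R^N$, at least $2^{-d-kH}\mathcal C$ such experts are necessary.

*Proof.* For each $S$ in a smallest covering family, create an expert $\sum_{i\in S}E_i$ with score $\sum_{i\in S}z_i$. Order the new experts by $\sum_{i\in S}i$. The new router selects $S(y)$ whenever $S(y)$ belongs to the family.

For the converse, take a router attaining $\mathcal C$, and let $E_i$ be constantly the $i$-th basis vector. An expert of width $kH$ has at most $2^{kH}$ affine pieces. The image of each piece lies in a flat of dimension at most $d$, so it contains at most $2^d$ vectors of zeros and ones. ∎

The same argument shows that, for fixed $H$, $\rho_k(\mathcal M)$ is also the exponent of the worst-case number of linear regions needed to cover the data.

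### 5.2 The Geometric Limit on Granularity

Up to the threshold of Corollary 4.3, each additional active expert can multiply the cost of Top-1 simulation by a full factor $N$. Beyond it, the total exponent is strictly less than $k$. No choice of $k$ raises the exponent above $4\sqrt{cd}$, or above $m$ on analytic data. Unlike the width condition proposed in [1], these limits do not depend on $H$.

**Remark 5.2 (Scope).** The exponents describe $N\to\infty$ with $k$ and $\mathcal M$ fixed, and the router weights are unrestricted. The manifolds in Theorem 4.6 and in the second part of Proposition 4.2 are smooth but not analytic. They store information in oscillations of very small amplitude, and they attain their exponents along a sequence of values of $N$.

## 6 Conclusion

We have determined the dimensions in which the binomial capacity of Top-$k$ routing can survive on a data manifold. We have also found the order of the best exponent in all dimensions, and shown that full resilience is exceptional. Two questions remain open. One is the exact constant in Corollary 4.7. The other is whether every analytic manifold satisfies $\rho_k\le c+1$ for all $k$.

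## References

1. Y. Su, H. Tang, Z. Gong, Y. Liu. Sparsity is combinatorial depth: quantifying MoE expressivity via tropical geometry. arXiv:2602.03204, 2026.
2. N. Shazeer et al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. ICLR, 2017.
3. D. Dai et al. DeepSeekMoE: towards ultimate expert specialization in mixture-of-experts language models. ACL, 2024.
4. E. Boix-Adserà, P. Rigollet. The power of fine-grained experts: granularity boosts expressivity in mixture of experts. arXiv:2505.06839, 2025.
5. H. Wong, S. Goel, E. Boix-Adserà. MoRE: scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301, 2026.
6. M. Wang, W. E. On the expressive power of mixture-of-experts for structured complex tasks. arXiv:2505.24205, 2025.
7. G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.
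8. B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. ICML, 2019.
9. K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
10. I. Bárány, Z. Füredi, L. Lovász. On the number of halving planes. *Combinatorica* 10, 1990.
11. N. Alon, I. Bárány, Z. Füredi, D. Kleitman. Point selections and weak ε-nets for convex hulls. *Combin. Probab. Comput.* 1, 1992.
12. V. Klee. On the complexity of d-dimensional Voronoi diagrams. *Arch. Math.* 34, 1980.
13. L. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.
14. A. Yao. On constructing minimum spanning trees in k-dimensional spaces and related problems. *SIAM J. Comput.* 11, 1982.
15. G. Elekes, E. Szabó. How to find groups? *Combinatorica* 32, 2012.
16. A. Gabrielov. Projections of semi-analytic sets. *Funct. Anal. Appl.* 2, 1968.
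17. M. Sharir, P. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge, 1995.
18. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
19. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

## A Common Reductions

Constants $C$ may depend on $k$, $d$, $\mathcal M$ and $\varepsilon$, but never on $N$ or the router. Lebesgue measure of a set is written $|\cdot|$.

**Changing $k$.** For $j\le k$,
$$\rho_j(\mathcal M)\le\rho_k(\mathcal M)\le\rho_j(\mathcal M)+k-j.\tag{1}$$
For the first inequality, add $k-j$ experts with very large biases. For the second, note that a Top-$k$ coalition is the Top-$j$ coalition together with $k-j$ further experts.

**Graphs.** A data manifold is covered by finitely many affine images of graphs $\mathcal M_q$. If it is analytic, each $q$ can be taken analytic near $I$. Volume on a graph is comparable to Lebesgue measure on $I$. It therefore suffices to prove upper bounds for graphs with Lebesgue measure. We write $y=(x,u)\in\mathbb R^m\times\mathbb R^c$ and $S(x)=S(x,q(x))$.

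**Generic routers.** Replace $b_i$ by $b_i-i\theta$. At any fixed point, for small $\theta>0$, the new scores are distinct and have the original order. Hence there is a nonempty open set of routers that agree with the given one outside measure $\varepsilon$. At the cost of doubling $\varepsilon$, we may restrict to any dense set of routers.

**Light sets.** Call a Borel set $G\subset I$ *$\beta$-light* if each coalition is selected on a subset of $G$ of measure at most $\beta$. If more than $1/\beta$ coalitions are needed to cover measure $1-\varepsilon$, then the cells of measure at most $\beta$ form a $\beta$-light set of measure greater than $\varepsilon$. Conversely, a $\beta$-light set of measure $a$ forces at least $a/(2\beta)$ coalitions when $\varepsilon=a/2$.

**Lemma A.1.** Fix a basis $e_1,\dots,e_m$ of $\mathbb R^m$. Let $E_\alpha\subset I$ be finitely many Borel sets, each of measure at most $\beta$. Suppose every line parallel to some $e_j$ meets at most $n$ of them. Then $\sum_\alpha|E_\alpha|\le Cn\beta^{1/m}$.

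*Proof.* The case $m=1$ is immediate. Otherwise let $\pi_j$ be the projection along $e_j$. The Loomis–Whitney inequality [13] states that $|E|^{m-1}\le C\prod_j|\pi_jE|$. With the AM–GM inequality, this gives
$$|E_\alpha|\le\beta^{1/m}|E_\alpha|^{1-1/m}\le C\beta^{1/m}\sum_j|\pi_jE_\alpha|.$$
The hypothesis gives $\sum_\alpha|\pi_jE_\alpha|\le Cn$ for each $j$. ∎

For $G\subset I$, put $G_i=\{x\in G:i\in S(x)\}$. Call a direction $e$ *$\delta$-heavy* at $x\in G$ if, for some $i\in S(x)$, the set $G_i\cap(x+\mathbb Re)$ has length at least $\delta$.

**Lemma A.2.** Fix a finite set $\mathcal U$ of unit vectors in $\mathbb R^m$, any $m$ of which are independent. Let $G$ be $DN^{-k}$-light.

(a) The points of $G$ with more than $k(m-1)$ $\delta$-heavy directions in $\mathcal U$ have measure at most $C\delta^{-1}(D/N)^{1/m}$.

(b) Let $Y\subset G$ lie on a line with direction $e$, and suppose the coalitions selected on $Y$ pairwise intersect. Then $e$ is $\delta$-heavy on $Y$ outside a set of length at most $k\delta$.

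*Proof.* (a) At such a point, a single expert witnesses $m$ of the heavy directions. Fix these $m$ directions, and let $E_i\subset G_i$ be the set where $i$ witnesses all of them. At most $N^{k-1}$ coalitions contain $i$, so $|E_i|\le D/N$. On any line, the sets $G_i$ have total length at most $k\sqrt m$. A line in one of the $m$ directions therefore meets at most $k\sqrt m/\delta$ of the sets $E_i$. Apply Lemma A.1 and sum over the choices of directions.

(b) Fix one coalition $S_0$ selected on $Y$. Then $Y\subset\bigcup_{i\in S_0}G_i$. Discard those $G_i$ whose length on the line is less than $\delta$. ∎

## B Missing Proof of Theorem 4.1

We use the **second selection lemma** [11]. For each $n$ there are $c_n,\tau_n>0$ with the following property. Given $N$ points in general position in $\mathbb R^n$ and at least $\alpha\binom N{n+1}$ of the $n$-simplices they span, some point lies in at least $c_n\alpha^{\tau_n}\binom N{n+1}$ of these simplices.

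**The codimension bound.** By (1), we may take $k=c+2$. Put $\tau=\tau_{c+1}$. Suppose that $G$ is $DN^{-k}$-light, with $D\ge1$ and $|G|\ge\varepsilon$. It suffices to prove that $D\ge N^{1/(1+\tau m)}/C$.

Choose $\mathcal U$ as in Lemma A.2, with $k(m-1)+1$ elements. Fix $e\in\mathcal U$ and a small constant $\eta>0$. Let $\bar w_i$ be the orthogonal projection of $w_i$ onto $V=\mathbb Re\times\mathbb R^c$. This space has dimension $c+1=k-1$. For a generic router, each coalition $S$ therefore spans a full-dimensional simplex $\operatorname{conv}\{\bar w_i:i\in S\}$ in $V$.

Apply the selection lemma repeatedly with $\alpha=\eta/D$, each time removing the simplices that contain the selected point. This partitions all but at most $\eta N^k/D$ coalitions into $J\le C(D/\eta)^\tau$ classes. The simplices in each class share a point. The leftover coalitions occupy measure at most $\eta$ in $G$.

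Suppose that $x'-x$ is parallel to $e$ and that $S(x)\cap S(x')=\emptyset$. Put $v=(x'-x,\,q(x')-q(x))\in V$. Let $i\in S(x)$ and $j\in S(x')$. Then $i$ beats $j$ at $x$, and $j$ beats $i$ at $x'$. These comparisons cannot both be ties, so
$$\langle\bar w_j,v\rangle>\langle\bar w_i,v\rangle .$$
Thus $v$ strictly separates the two simplices, and they cannot be in the same class.

It follows that, on each line with direction $e$, the selected coalitions from any one class pairwise intersect. Put $\delta=\eta/J$. By Lemma A.2(b) and Fubini's theorem, $e$ is $\delta$-heavy on $G$ outside measure $C\eta$.

Choose $\eta$ so that these exceptional sets, over all $e\in\mathcal U$, have total measure at most $\varepsilon/2$. At the remaining points, all $k(m-1)+1$ directions are heavy for a common $\delta\ge D^{-\tau}/C$. Lemma A.2(a) gives
$$\varepsilon/2\le CD^\tau(D/N)^{1/m},$$
which is the required bound on $D$.

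**The ambient bound.** For a generic router, every selected coalition is a $k$-set of the points $(w_i,b_i)\in\mathbb R^{d+1}$, meaning a $k$-element subset cut off by a hyperplane. For fixed $k$, $N$ points in $\mathbb R^n$ have $O(N^{\lfloor n/2\rfloor})$ such subsets [9]. Take $n=d+1$.

**The analytic bound.** By Gabrielov's theorem [16], the zero sets in a compact analytic family have a bounded number of components. Hence there is $Z=Z(q)$ such that, along each axis-parallel segment of $I$, every affine function of $(x,q(x))$ either vanishes identically or has at most $Z$ zeros.

Along such a segment, the order of any two experts changes at most $2Z$ times. The successive winners within any set of experts thus form a Davenport–Schinzel sequence of bounded order. Its length is at most $N^{1+o(1)}$ [17].

Color the experts independently and uniformly with $k$ colors. A given coalition receives all $k$ colors with probability $k!/k^k$. If it does, then wherever it is selected it consists of the winners of the $k$ color classes. This tuple of winners takes at most $kN^{1+o(1)}$ values along the segment. Taking expectations shows that at most $N^{1+o(1)}$ coalitions occur on the segment.

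By Lemma A.1, every $\beta$-light set has measure at most $N^{1+o(1)}\beta^{1/m}$. Therefore $\rho_k\le m$. ∎

## C Missing Proof of Proposition 4.2

The *margin* of a router on a set is the infimum there of the difference between the $k$-th and $(k+1)$-st scores. We first show that a sequence of measurable constructions can be placed on one smooth manifold.

We need the following *cube selector*. Suppose each cube $Q$ in a family of cubes from one grid has its own router. Pool all the experts, and add $\lambda(2\langle x_Q,x\rangle-|x_Q|^2)$ to the scores belonging to $Q$, where $x_Q$ is its center. In the interior of $Q$, the unique nearest center is $x_Q$. So for large $\lambda$, the pooled router acts as the router of $Q$ on $Q$, outside an arbitrarily thin collar.

**Lemma C.1.** Let $q_n:I\to\mathbb R^c$ be measurable. Suppose that on the graph of $q_n$ there is a router with $N_n\to\infty$ experts and a $CN_n^{-\rho}$-light set $G_n$. Suppose also that $|G_n|\ge a>0$ and that the margin on $G_n$ is positive. Then some $C^\infty$ map $f$ satisfies $\rho_k(\mathcal M_f)\ge\rho$.

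*Proof.* We construct smooth maps $f_j$ and families $\mathcal Q_j$ of equal dyadic cubes. Each family has total volume greater than $1/2$, and $f_j$ is constant on each of its cubes. Start with $f_1=0$ and $\mathcal Q_1=\{I\}$.

At stage $j$, choose $n$ with $N_n\ge\max(j,(\#\mathcal Q_j)^j)$. Approximate $q_n$ in measure by a dyadic step function. Multiply each step by a smooth cutoff that equals $1$ outside a thin collar. The resulting map $\tilde q$ is smooth and vanishes near $\partial I$. It is constant on each cube of a family of equal dyadic cubes, whose total volume is as close to $1$ as we wish. For a sufficiently close approximation, the router keeps its coalitions and a positive margin on a subset of $G_n$ of measure at least $a/2$.

Let $\psi_Q:Q\to I$ be the affine rescaling. Set $f_{j+1}=f_j+\sigma\,\tilde q\circ\psi_Q$ on each $Q\in\mathcal Q_j$, and $f_{j+1}=f_j$ elsewhere. The preimages of the cubes on which $\tilde q$ is constant form $\mathcal Q_{j+1}$.

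Choose $\sigma>0$ so small that $\|f_{j+1}-f_j\|_{C^j}\le2^{-j}$. Require also that each score of a router from an earlier stage changes by at most $2^{-j-3}$ times that router's original margin.

Give each $Q$ a copy of the $n$-th router, composed with the affine map
$$(x,u)\mapsto\big(\psi_Q(x),\,(u-f_j|_Q)/\sigma\big).$$
Apply the cube selector. The resulting router has between $N_n$ and $N_n^{1+1/j}$ experts. On the graph of $f_{j+1}$, it has a $CN_n^{-\rho}$-light set of measure at least $a/5$, with positive margin.

The maps $f_j$ converge in $C^\infty$. Every stage keeps its light set in the limit, which proves the lemma. ∎

*Proof of Proposition 4.2.* Fix $n$. For $1\le a\le k$, let $t_a=x_a$ if $a\le m$. If $a>m$, let $t_a$ be the fractional part of $(4n)^{a-m}x_1$. For uniform $x$, the first base-$4n$ digits of $t_1,\dots,t_k$ are independent and uniform.

Let the coordinates of $q_n$ be the functions $t_a$ for $m<a\le k$, the functions $t_a^2-t_k^2$ for $a<k$, and zeros. This requires $k-1$ coordinates if $k\le m$, and $2k-1-m$ coordinates otherwise. In both cases the hypothesis says that $c$ coordinates suffice.

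For $a\le k$ and $\xi\in\{0,\frac1n,\dots,\frac{n-1}n\}$, use the score
$$z_{a,\xi}=2\xi t_a-\xi^2-(t_a^2-t_k^2)=t_k^2-(t_a-\xi)^2 .$$
It is affine in $(x,q_n(x))$, and there are $N=kn$ experts.

Let $G_n$ be the set where all $k$ first digits are divisible by $4$. It has measure $4^{-k}$. On $G_n$, each $t_a$ is within $1/(4n)$ of one grid point and at least $3/(4n)$ from the others. The router therefore selects the $k$ nearest grid points, with margin at least $1/(2n^2)$. The coalition determines all $k$ digits, so $G_n$ is $n^{-k}$-light.

If $k\le m$, then $q_n$ is the stated quadratic map for every $n$. Otherwise apply Lemma C.1. ∎

## D Missing Proof of Theorem 4.5

We reduce the problem to $N^{c+1}$ flats. This requires a bound on each flat whose exceptional set is polynomially small.

**Lemma D.1.** Let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R^m$. Put $P(x)=\{i:\ell_i(x)>0\}$ and $W=\{x\in I:\#P(x)\le k\}$. For every integer $L\ge1$ and every $T\ge1$, there is a set $Z$ with $|Z|\le(C/T)^L$ such that $P$ takes at most $CLN^{L-1}T^m$ values on $W\setminus Z$. Here $C=C(m,k)$.

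*Proof.* The set $W$ is compact. Let $K=\operatorname{conv}W$. By Carathéodory's theorem, $\#P(x)\le(m+1)k$ on $K$.

We claim that every compact convex $Q\subset K$ of positive volume has compact convex subsets $Q_1,\dots,Q_N$ such that:

- $\sum_i|Q_i|\le(C/T)|Q|$;
- $P$ takes at most $CT^m$ values on $Q\setminus\bigcup_iQ_i$.

The claim is affine invariant. By John's theorem, we may assume that $B(0,1)\subset Q\subset B(0,m)$. Rescale each nonconstant $\ell_i$ so that $\max_j|\partial_j\ell_i|=1$, and put
$$Q_i=Q\cap\{0\le\ell_i\le1/T\}.$$
For constant $\ell_i$, put $Q_i=\emptyset$.

Fix a coordinate $j$, and consider the indices $i$ with $|\partial_j\ell_i|=1$. On a chord of $Q$ parallel to the $j$-th axis, each such $Q_i$ has length at most $1/T$. Its length is positive only if $\ell_i>0$ at an endpoint of the chord. This holds for at most $2(m+1)k$ indices. Integrating over chords and summing over $j$ proves the first property.

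Now let $x,x'\in Q\setminus\bigcup_iQ_i$ satisfy $\|x-x'\|_1\le1/T$. If a nonconstant $\ell_i$ is positive at $x$, then it exceeds $1/T$ there, so it is positive at $x'$. By symmetry, $P(x)=P(x')$. Covering $Q$ by cubes of side $1/(mT)$ proves the second property.

Apply the claim to $K$, then to each of its subsets, and continue for $L$ generations. Let $Z$ be the union of the last generation and of all null sets encountered. Then $|Z|\le(C/T)^L$. The claim was used at most $LN^{L-1}$ times, which gives the count. ∎

*Proof of Theorem 4.5.* Let $N>\max(k,c)$, and let $a_i\in\mathbb R^c$ be the $u$-part of $w_i$. For a generic router, any $c+1$ of the $a_i$ are affinely independent. So for each set $A$ of $c+1$ experts and each $x$, there is a unique $u_A(x)$ at which their scores coincide. The map $u_A$ is affine.

For $i\notin A$, let $\ell_i^A(x)$ be the score of $i$ minus this common score, evaluated at $(x,u_A(x))$. For generic biases, no $\ell_i^A$ is identically zero. Discard the null set where one of them vanishes. Put $P^A(x)=\{i\notin A:\ell_i^A(x)>0\}$.

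Fix a remaining $x$, let $S=S(x)$, and consider the polyhedron
$$\{u\in\mathbb R^c:\ z_i(x,u)\ge z_j(x,u)\ \text{ for all }i\in S,\ j\notin S\}.$$
It contains $q(x)$. It contains no line, since the direction of such a line would be orthogonal to every $a_i-a_j$. It therefore has a vertex.

At the vertex, all experts involved in tight constraints have the same score, namely $\min_{i\in S}z_i=\max_{j\notin S}z_j$. The normals of the tight constraints span $\mathbb R^c$, so at least $c+1$ experts are involved. Let $A$ consist of $c+1$ of them. The vertex is then $u_A(x)$, and
$$P^A(x)\subset S\subset P^A(x)\cup A .$$
In particular, $\#P^A(x)\le k$.

Apply Lemma D.1 for every $A$, with $T=C(N^{c+1}/\varepsilon)^{1/L}$. The exceptional sets have total measure at most $\varepsilon$. Outside them, the number of coalitions is at most
$$N^{c+1}\cdot2^{c+1}\cdot CLN^{L-1}T^m=O\big(N^{c+L+m(c+1)/L}\big).$$
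Take $L=\lceil\sqrt{m(c+1)}\,\rceil$. ∎

## E Missing Proofs of Theorem 4.6 and Corollary 4.7

*Proof of Theorem 4.6.* The construction stores several squared norms in one normal coordinate.

Take $k$ disjoint blocks $x_1,\dots,x_k\in[0,1]^s$ among the coordinates of $x$. Divide the indices $1,\dots,k$ into $g'\le g$ groups of size at most $h$. Fix $n$.

For group $j$, list all vectors indexed by that group with entries in $\frac1{4n^2}\{0,1,\dots,4sn^2\}$. Write the $p$-th vector as $(\theta_a(p))_a$. There are at most $(4sn^2+1)^h$ of them. Let $u_j(x)$ be the position in this list of the vector with entries $\lfloor4n^2|x_a|^2\rfloor/(4n^2)$.

The coordinates of $q_n$ are $u_1,\dots,u_{g'}$, the differences $u_j^2-u_{g'}^2$ for $j<g'$, and zeros. This uses $2g'-1\le c$ coordinates.

For each $a$ in group $j$, each position $p$ in that group's list, and each $\xi\in\{0,\frac1n,\dots,\frac{n-1}n\}^s$, define
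$$z_{a,p,\xi}=(s+1)\big(u_{g'}^2-(u_j-p)^2\big)+2\langle\xi,x_a\rangle-|\xi|^2-\theta_a(p).$$
This is affine in $(x,q_n(x))$. The number of experts is $N_n\le Cn^{s+2h}$. After subtracting the common term $(s+1)u_{g'}^2$, the score becomes
$$-(s+1)(u_j-p)^2-|x_a-\xi|^2+\big(|x_a|^2-\theta_a(p)\big).$$
If $p\ne u_j$, this is at most $-1$. If $p=u_j$, the last bracket lies in $[0,\frac1{4n^2})$.

Let $G_n$ be the set where each of the $sk$ block coordinates exceeds a multiple of $1/n$ by less than $1/(4sn)$, and is smaller than $1$. It has measure $(4s)^{-sk}$. On $G_n$, each $x_a$ is within $1/(4n)$ of one grid point $\xi_a$ and at least $3/(4n)$ from the others.

The $k$ experts $(a,u_j,\xi_a)$ therefore score at least $-1/(16n^2)$. All other experts score at most $-5/(16n^2)$. The coalition determines $\xi_1,\dots,\xi_k$, so $G_n$ is $n^{-sk}$-light with positive margin. Apply Lemma C.1 with $\rho=sk/(s+2h)$. ∎

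*Proof of Corollary 4.7.* Since $c+1\le2c$, the Cauchy–Schwarz inequality gives
$$c+1+2\sqrt{(c+1)m}\le2c+\sqrt{8cm}\le\sqrt{12cd}.$$
With Theorem 4.5, this proves the upper bound.

For the lower bound, put $h_0=\lfloor\sqrt{m/(2g)}\rfloor$. Then $cd\le4g^2((h_0+1)^2+1)$.

- If $h_0\le2$, then $\sqrt{cd}\le8g$. Corollary 4.3 and (1) give $\rho_k^*\ge\min(k,g)$.
- If $h_0>2$, then $\sqrt{cd}\le4gh_0$. Apply Theorem 4.6 with $k'=\min(k,gh_0)$. Here $h\le h_0$ and $s\ge2h_0$, so (1) gives $\rho_k^*\ge k'/2$.

Finally, fix $c$ and let $k=c+2$. Theorems 4.1 and 4.6 place the loss between $1/(1+\tau m)$ and $2hk/s=O(1/m)$. ∎

## F Missing Proof of Theorem 4.9

By (1), it suffices to prove that $\rho_2<2$. We show that $\rho_2=2$ would produce a large grid of nearly tangent hyperplanes, and that a generic manifold has no such grid.

Put $\phi(x)=(x,q(x),1)\in\mathbb R^{d+1}$ and $p_i=(w_i,b_i)$, so that $z_i=\langle p_i,\phi\rangle$. For a unit vector $\nu$, define the tangency defect
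$$\operatorname{def}(\nu,x)=|\langle\nu,\phi(x)\rangle|+|\nabla\langle\nu,\phi\rangle(x)| .$$

**Step 1: a generic graph has no tangent grid.** Let $t=2d+3$. Let $\mathcal V$ be the closure of the set of $t\times t$ arrays
$$\nu_{ab}=\frac{v_a-v_b'}{|v_a-v_b'|},\qquad v_a,v_b'\in\mathbb R^{d+1},\quad v_a\ne v'_b.$$
It is compact and semialgebraic, of dimension at most $2t(d+1)<t^2$.

Fix an array in $\mathcal V$ and $t^2$ distinct points $x_{ab}\in I$. The equation $\operatorname{def}(\nu_{ab},x_{ab})=0$ forces the $u$-part of $\nu_{ab}$ to be nonzero. It then prescribes the value and gradient at $x_{ab}$ of a nonzero linear combination of the coordinates of $q$.

Polynomials of degree $2t^2-1$ interpolate arbitrary values and gradients at $t^2$ distinct points. To see this, multiply affine functions by products of squared distances to the other points. The equations therefore impose $(m+1)t^2$ independent affine conditions on $q$.

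The array and the points together have fewer than $t^2+mt^2$ parameters. The maps $q$ that admit a solution thus form a semialgebraic set of positive codimension. Fix $q$ outside this set. We also require the coordinates of $\phi$ to be linearly independent, which holds for almost every $q$.

The Łojasiewicz inequality [18, Corollary 2.6.7] applies to continuous semialgebraic functions $f_1,f_2$ on a compact semialgebraic set. If $f_1=0$ implies $f_2=0$, it gives $|f_2|^A\le C|f_1|$ for some $A\ge1$. On $\mathcal V\times I^{t^2}$ we obtain
$$\min_{(a,b)\ne(a',b')}|x_{ab}-x_{a'b'}|^A\le C\max_{a,b}\operatorname{def}(\nu_{ab},x_{ab}).\tag{2}$$

**Step 2: full resilience forces tangency.** Suppose that $\rho_2=2$. Along a sequence $N\to\infty$, there are generic routers and $DN^{-2}$-light sets $G$ with $1\le D\le N^{o(1)}$ and $|G|\ge N^{-o(1)}$.

Put $\kappa=N^{-\gamma}$, where $\gamma=\gamma(d)>0$ is small. We claim that, after deleting measure $N^{-\Omega(1)}$ from $G$,
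$$\operatorname{def}\Big(\frac{p_i-p_j}{|p_i-p_j|},\,x\Big)\le C\kappa\qquad\text{whenever }x\in G,\ S(x)=\{i,j\}.\tag{3}$$

Cover $\mathbb R^{d+1}\setminus\{0\}$ by at most $C\kappa^{-d}$ open simplicial cones, such that any two unit vectors in one cone are within $\kappa$. Use the generators of each cone as a coordinate basis. After a small perturbation of the cones, the $p_i$ have distinct values in every coordinate.

Let $n=\lceil\kappa^{-d-1}\rceil$. In each coordinate, choose at most $n$ thresholds that divide the $p_i$ into groups of size at most $\lceil N/n\rceil$. For each cone, these thresholds define a grid of at most $n^{d+1}$ points.

For each pair $i<j$, choose a cone $\Gamma$ containing $p_i-p_j$. If the two points lie in different groups in every coordinate of $\Gamma$, there is a grid point $o$ with $p_i-o\in\Gamma$ and $o-p_j\in\Gamma$. Assign the pair to the class $(\Gamma,o)$. There are $J\le C\kappa^{-d}n^{d+1}$ classes. At most $C\kappa N^2$ pairs are unassigned. Delete their cells, whose measure in $G$ is at most $C\kappa D$.

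Suppose that disjoint pairs $(i,j)$ and $(i',j')$ of one class are selected at $x$ and $x'$ respectively. Both $p_i-p_{j'}$ and $p_{i'}-p_j$ lie in $\Gamma$. Moreover,
$$\langle p_i-p_{j'},\phi(x)\rangle\ge0\ge\langle p_{i'}-p_j,\phi(x)\rangle,$$
and the reverse inequalities hold at $x'$. Every unit vector $\nu\in\Gamma$ therefore satisfies
$$|\langle\nu,\phi(x)\rangle|\le C\kappa,\qquad|\langle\nu,\phi(x)-\phi(x')\rangle|\le C\kappa|x-x'| .$$
Suppose also that $x$ and $x'$ lie on a segment with direction $e$ and length at most $\kappa$. The mean value theorem and the boundedness of the derivatives of $\phi$ then give
$$|\langle\nu,\phi\rangle|+|\partial_e\langle\nu,\phi\rangle|\le C\kappa\quad\text{on the whole segment.}\tag{4}$$

Choose $\mathcal U$ as in Lemma A.2, with $3m-2$ elements, and put $\delta=\kappa^2/J$. Cut each chord of $I$ with direction $e\in\mathcal U$ into at most $C/\kappa$ segments of length at most $\kappa$. For each segment and each class, either (4) holds, or the coalitions of that class selected there pairwise intersect. By Lemma A.2(b), we may delete measure $C\kappa$ so that, at every remaining point, each $e\in\mathcal U$ is $\delta$-heavy or satisfies (4).

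Choose $\gamma$ so small that $\delta\ge N^{-1/(2m)}$ for large $N$. By Lemma A.2(a), after deleting measure $N^{-\Omega(1)}$, each point has at most $2(m-1)$ heavy directions. So (4) holds in $m$ independent directions, which proves (3). We still have $|G|\ge N^{-o(1)}$.

**Step 3: experts do not concentrate in small balls.** Let $\mu_{ij}$ be $N^2/D$ times Lebesgue measure on $\{x\in G:S(x)=\{i,j\}\}$, with $\mu_{ii}=0$. Each $\mu_{ij}$ has mass at most $1$. Their average is $2/D$ times Lebesgue measure on $G$.

We use the following random experiment with $r$ rows and $r'$ columns. Draw indices $i_1,\dots,i_r$ and $j_1,\dots,j_{r'}$ independently and uniformly. Then draw each $x_{ab}$ independently from $\mu_{i_aj_b}$, declaring failure with the missing probability. If the average mass is $\alpha$, two applications of Jensen's inequality show that no draw fails with probability at least $\alpha^{rr'}$. This bound does not require symmetry in $i$ and $j$.

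Put $\sigma=\kappa^{1/(2A)}$ and $\mu_i=\frac1N\sum_j\mu_{ij}$. Let $B_i$ be a ball of radius $\sigma$ with largest $\mu_i$-measure, and put $\alpha'=\frac1N\sum_i\mu_i(B_i)$. We claim that $\alpha'\le N^{-\Omega(1)}$.

Run the experiment with $d+1$ rows and $d+3$ columns, restricting each $\mu_{ij}$ to $B_i$. If no draw fails, the points in each row are within $2\sigma$ of one another. Let $\Phi$ be the square matrix with columns $\phi(x_{aa})$, for $a\le d+1$.

Suppose that $|\det\Phi|\ge C_1\sigma$, where $C_1$ is a large constant. By Cramer's rule, for every $b$, the barycenter of the points $\phi(x_{aa})$ lies in the convex hull of $\phi(x_{1b}),\dots,\phi(x_{d+1,b})$.

An expert that beats $j_b$ at the barycenter must beat it at one of these $d+1$ points. At each of them, at most one expert beats $j_b$. So every $j_b$ is among the $d+2$ best experts at the barycenter. Two of the $d+3$ column indices must then coincide, an event of probability at most $C/N$.

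It remains to bound the probability that $|\det\Phi|<C_1\sigma$. The diagonal draws are independent, with densities at most $2$. The determinant is a fixed nonzero polynomial in them, because the coordinates of $\phi$ are independent. On a cube, a fixed nonzero polynomial has absolute value less than $\theta$ on a set of measure $O(\theta^\beta)$, for some $\beta>0$ [19]. Hence
$$(\alpha')^{(d+1)(d+3)}\le C/N+C\sigma^\beta,$$
which proves the claim.

**Step 4: the contradiction.** Run the unrestricted experiment with $t$ rows and $t$ columns. With probability at least $N^{-o(1)}$, no draw fails.

Consider two entries in different columns. Condition on the first draw and on all indices except the column index of the second entry. The second draw then has law $\mu_i$, where $i$ is its row index. So the probability that both draws succeed and lie within $\sigma$ is at most $\alpha'$. Since $\mu_{ij}=\mu_{ji}$, the same holds for entries in different rows.

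As $t^4\alpha'\le N^{-\Omega(1)}$, for large $N$ some outcome has no failure and all pairwise distances greater than $\sigma$. The normalized differences $p_{i_a}-p_{j_b}$ form an array in $\mathcal V$. Now (2) and (3) give $\kappa^{1/2}=\sigma^A\le C\kappa$, which is false for large $N$. ∎

## G Missing Proof of Proposition 4.10

By (1), we may assume that $k\le m$.

Consider the condition that the order-$r$ Taylor polynomials of the coordinates of $(x,q(x),1)$, at the center of $I$, span all polynomials of degree at most $r$. This is a Zariski-open condition on $q$. It is nonempty because $\binom{m+r}r\le d+1$ and $r\le d\le\Delta$. It therefore holds for almost every $q$, and then uniformly on a small cube $I'$ about the center.

Thus, for every $x_0\in I'$ and every quadratic $P$ with bounded coefficients, there is an affine score $z$ with
$$|z(x,q(x))-P(x)|\le C|x-x_0|^{r+1}.$$

Cut $I'$ into cubes of side $\sigma$. Put $n=\lfloor c_0\sigma^{-(r-1)/2}\rfloor$, where $c_0>0$ is a small constant. On each cube, take $kn$ scores that approximate the functions $-(x_a-\xi)^2$. Here $a\le k$, and $\xi$ runs over $n$ values spaced by $\sigma/n$ along the $a$-th side.

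As in Appendix C, the exact quadratics select the $k$ nearest grid values on a fraction $4^{-k}$ of the cube, with margin at least $\sigma^2/(2n^2)$. For small $c_0$, the errors $C\sigma^{r+1}$ do not change this selection.

Combine the cubes with the cube selector. We obtain a router with $N=\Theta(n\sigma^{-m})$ experts and a $\sigma^mn^{-k}$-light set whose measure is bounded below. Letting $\sigma\to0$ gives
$$\rho_k(\mathcal M_q)\ge\frac{m+k(r-1)/2}{m+(r-1)/2}.\qquad∎$$
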